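\documentclass[10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}

\title{Dynamical Unbalanced Optimal Transport with Polynomial Data: Undecidability and the Limits of Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu and Rantzer expressed the cost of dynamical unbalanced optimal transport as a supremum over smooth HJB subsolutions. We show that this duality cannot, in general, be turned into an algorithm with guaranteed accuracy. We consider driftless minimum-energy transport on an invariant cube, with rational polynomial data, bounded inputs, full actuation in the interior, and marginal densities in $[1,2]$ whose linear interpolation is feasible with half the input bound. If mass is conserved, the optimal cost can be computed to any accuracy. If mass may vary, then in dimension $42$ no algorithm can distinguish a cost close to $0$ from a cost close to $1$. For general convex polynomial data, the finite optimal costs are exactly the non-negative lower semicomputable numbers. For one such problem in dimension $50$, neither the norm nor the degree needed by a near-optimal subsolution has a computable bound.
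\end{abstract}
{\keywords Unbalanced optimal transport, HJB subsolutions, undecidability}

\section{Introduction}

Dynamical optimal transport \cite{BB} asks for the cheapest way to steer one distribution to another, and it is now a standard tool in control \cite{CGP}. Unbalanced optimal transport (UOT) also allows mass to be created and destroyed \cite{CPSV,LMS}. Wu and Rantzer \cite{WR} extended UOT to nonlinear systems in which a bounded input drives both motion and growth. They identified the optimal cost with a supremum over $C^1$ subsolutions of a Hamilton--Jacobi--Bellman (HJB) equation and derived an augmented Lagrangian method from it. Their sequel \cite{WR2} completes the proofs for control-affine systems and characterizes the reachable measures by HJB certificates.

These duality results are qualitative. Every subsolution gives a lower bound on the cost, but they do not say how large a good subsolution must be, or when a computation may stop. The conclusion of \cite{WR} calls for more efficient algorithms. Since the problem is convex, the horizon is finite and the state space is compact, one might expect efficiency to be the only issue.

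In this paper we show that the obstruction is more basic. All data are polynomials with rational coefficients on an invariant cube.
\begin{itemize}
\item For driftless minimum-energy problems that are fully actuated in the interior and feasible with a margin (Assumption H2), the unbalanced cost cannot be approximated by any algorithm. This holds in dimension $42$, with arbitrarily small growth rates. With a tighter input bound, feasibility is undecidable (Theorem \ref{thm:main}).
\item For convex control-affine problems (Assumption H1), duality implies that a finite optimal cost is a computable increasing limit of rationals. This is sharp, since every non-negative number of this kind occurs. For one fixed problem in dimension $50$, the dual has no computable convergence rate in norm or degree (Theorem \ref{thm:values}).
\item Under the balanced version of H2, the cost is computable in every dimension (Theorem \ref{thm:bal}). In this class, therefore, mass variation is what causes undecidability.
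\end{itemize}

The closest negative results we know concern the long-time behavior of uncontrolled systems: basins of attraction of analytic systems can be non-computable \cite{GZ}, and stability of polynomial vector fields is undecidable \cite{Korda,SLL}. In our problem every particle moves for one unit of time. We show that the marginal constraints and the growth term together chain these short motions along entire orbits.

{\it Notations:} We write $X=[0,1]^n$, $X^\circ=(0,1)^n$, $D=[0,1]\times X$ and $\N=\{0,1,\dots\}$. Polynomial data always have rational coefficients. A polynomial vector field is \emph{tangent} if its $j$th component is divisible by $x_j(1-x_j)$ for every $j$. Such a field leaves $X$ and $X^\circ$ invariant in both time directions. We set $\hat\nabla\psi=(\nabla\psi,\psi)$, $r_+=\max\{r,0\}$ and $\lambda(r)=\log(r/(1-r))$. Unless a measure is named, ``a.e.'' refers to Lebesgue measure. A real number is \emph{computable} if an algorithm approximates it to any requested accuracy. It is \emph{lower semicomputable} if it is the limit of a computable non-decreasing sequence of rationals. The sum of $4^{-e}$ over the indices $e$ of halting Turing machines is lower semicomputable but not computable.

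\section{Problem setting}

Consider the system
\begin{equation}
\partial_t\mu+\nabla\cdot(\mu\,v(t,x,u))=w(t,x,u)\,\mu,\qquad u\in U,\label{eq:sys}
\end{equation}
with initial density $\rho_0$ and terminal density $\rho_1$. For $\phi\in C^1(D)$ put
\[
\cL\phi=\partial_t\phi+\nabla\phi\cdot v+w\phi,\qquad
J(\phi)=\int_X\big(\phi(1,\cdot)\rho_1-\phi(0,\cdot)\rho_0\big)\dd x .
\]
A \emph{plan} is a finite non-negative measure $\mu$ on $D$ together with a Borel feedback $u:D\to U$ such that $\int\cL\phi\dd\mu=J(\phi)$ for all $\phi\in C^1(D)$. Equivalently, $\mu=\mu_t\dd t$ for a weakly continuous curve joining the two marginals, and for every $\psi\in C^1(X)$ the map $t\mapsto\int\psi\dd\mu_t$ is absolutely continuous with
\begin{equation}
\frac{d}{dt}\int\psi\dd\mu_t=\int(\nabla\psi\cdot v+w\psi)\dd\mu_t .\label{eq:weak}
\end{equation}
In particular, $\mu_t(X)\le e^{\|w\|_\infty}\mu_0(X)$.

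\begin{problem}[Primal problem]\label{pb:P}
Find the infimum $V$ of $\int L(t,x,u(t,x))\dd\mu$ over all plans.
\end{problem}

\textbf{Assumption H1} (convex polynomial data):
\begin{itemize}
\item $U$ is a rational closed box or ball, and $v,w,L,\rho_0,\rho_1$ are polynomials, with $\rho_0,\rho_1\ge0$ on $X$.
\item $v$ is tangent, $v$ and $w$ are affine in $u$, and on $D\times U$ the function $L$ is non-negative and convex in $u$.
\end{itemize}

This is a special case of the problem in \cite{WR}. We call $\phi\in C^1(D)$ a \emph{subsolution} if $\cL\phi\le L$ on $D\times U$, which is the HJB inequality of that paper. The first assertion below is the duality theorem of \cite{WR,WR2}, which builds on \cite{Vinter}. A short proof for our setting is in the Appendix, along with all other proofs.

\begin{lem}\label{lem:dual}
Assume H1 and that a plan exists. Then $V$ is the supremum of $J$ over all subsolutions. Rational polynomial subsolutions suffice, and a non-decreasing sequence of rationals converging to $V$ can be computed from the data.
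\end{lem}

We compare balanced and unbalanced transport in a much narrower class.

\textbf{Assumption H2} (minimum energy): H1 holds, and in addition:
\begin{itemize}
\item $v=B(x)u$, $w=b(x)u$, $L=|u|^2$ and $U=\{|u|\le2\}$.
\item Either $b=0$ and $B$ has rank $n$ on $X^\circ$ (\emph{balanced case}), or $\left[\begin{smallmatrix}B\\ b\end{smallmatrix}\right]$ has rank $n+1$ on $X^\circ$ (\emph{unbalanced case}).
\item $1\le\rho_0,\rho_1\le2$, and the density $\bar\rho=(1-t)\rho_0+t\rho_1$ forms a plan with some feedback $\bar u$ satisfying $|\bar u|\le1$.
\end{itemize}

\begin{rem}
In the unbalanced case, velocity and growth can be chosen independently at each interior point, as for the Wasserstein--Fisher--Rao metric. Unlike in that metric, the actuators degenerate on $\partial X$. Our construction uses this degeneracy.
\end{rem}

\section{Blocking}

This section relates Problem \ref{pb:P} to an infinite-horizon quantity.

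\begin{defn}[Killing pair]
A killing pair $(f,h)$ consists of a tangent polynomial vector field $f$, with flow $\Phi_s$, and a polynomial $h\ge0$ on $X$. Its \emph{survival function} is
\[
m=\lim_{s\to\infty}m_s,\qquad m_s(x)=\exp\Big(-\int_0^sh(\Phi_rx)\dd r\Big).
\]
We attach to it the growth rate $g=\nabla\cdot f+h$ and the operator $\A\psi=f\cdot\nabla\psi+g\psi$.
\end{defn}

Define a group of positive operators on $C^1(X)$ by
\[
(S_s\psi)(\Phi_sx)=\psi(x)\exp\Big(-\int_0^sg(\Phi_rx)\dd r\Big),\qquad s\in\R .
\]
The same formula acts on $C(X)$. Let $\Lambda>0$ be an upper bound for $\|\partial_xf\|+|g|+|\nabla g|$ on $X$. Differentiation along orbits, Liouville's formula and Gr\"onwall's inequality give, respectively,
\begin{equation}
\partial_sS_s\psi=-\A S_s\psi=-S_s\A\psi,\qquad
\int S_s\psi\dd x=\int m_s\psi\dd x,\qquad
\|\hat\nabla S_s\psi\|_\infty\le e^{\Lambda|s|}\|\hat\nabla\psi\|_\infty .\label{eq:S}
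\end{equation}
Hence $\int m_s\A\psi\dd x=-\frac{d}{ds}\int m_s\psi\dd x$. With $\bar m_T=\frac1T\int_0^Tm_s\dd s$, this yields
\begin{equation}
\int\bar m_T\,\A\psi\dd x=\frac1T\int(1-m_T)\psi\dd x .\label{eq:avg}
\end{equation}
Letting $T\to0$ and $T\to\infty$, we obtain
\begin{equation}
\int\A\psi\dd x=\int h\psi\dd x,\qquad \int m\,\A\psi\dd x=0 .\label{eq:flux}
\end{equation}

To interpret \eqref{eq:flux}, take $(v,w)=\theta\,(f,g)$ with a scalar input $\theta$, and call $\theta\mu_t$ the flux. A unit flux raises the density at rate $h$, while the flux $m$ leaves it unchanged. The density can therefore be steered from $1$ to $1+h$ with flux $1-m$, which is cheap when $m$ is close to $1$. The next lemma shows that no such saving is possible where $m=0$, even with the help of weak additional actuators.

\begin{lem}[Blocking]\label{lem:block}
Let $(f,h)$ be a killing pair and $\kappa(x)$ a polynomial. Assume H1 with
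\[
(v,w)=\theta\,(f,g)+\kappa\,\omega,\qquad\rho_0=1,\qquad\rho_1=1+\beta h,\qquad\beta\in\{0,1\},
\]
where $\theta\in\R$ and $\omega\in\R^{n+1}$ are linear in $u$ and $|\theta|,|\omega|\le2$ on $U$. Let $0\le\chi\in C^1(X)$ satisfy $m\chi=0$ a.e. and
\[
\Gamma:=\int_\R\|\kappa\,\hat\nabla S_s\chi\|_\infty\dd s<\infty .
\]
Then every plan satisfies
\[
\Big|\int\theta\chi\dd\mu-\beta\int\chi\dd x\Big|\le2\Gamma\mu(D).
\]
\end{lem}

The test functions in the proof are time integrals of a transported density, a device familiar from Rantzer's dual Lyapunov theory \cite{Rantzer}.

\section{Undecidability}

We now make the survival function depend on the solvability of a Diophantine equation. For a polynomial $P(a,y_0,\dots,y_k)$ with integer coefficients, let
\begin{align*}
A_0&=\{a\in(0,1):P(a,\nu)=0\text{ for some }\nu\in\R\times\N^k\},\\
A_1&=\{a\in(0,1):|P(a,\nu)|\ge1\text{ for all }\nu\in\R\times\N^k\}.
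\end{align*}

\begin{lem}[Detection]\label{lem:det}
From $P$ and a rational $\eps>0$ one can compute a killing pair in dimension $n=4k+6$, with $f_1=0$, such that
\begin{enumerate}
\item $m(x)\ge e^{-\eps}$ for every $x\in X^\circ$ with $x_1\in A_1$;
\item $m(x)=0$ for a.e. $x$ with $x_1\in A_0$.
\end{enumerate}
The degrees of $f$ and $h$ are bounded in terms of $k$ and $\deg P$. If $P$ does not involve $a$, then $f$ and $h$ do not involve $x_1$.
\end{lem}

The closest construction is Korda's \cite{Korda}, which also encodes halting in an output accumulated along orbits and clears denominators by a change of time. There, the output is uniformly bounded if the machine halts, and it diverges on one specially initialized orbit if the machine does not. A single orbit is invisible to marginals with densities. We need divergence on almost every orbit, and we need it in the halting case. We therefore test integrality by resonance, which is insensitive to initial phases. Candidate roots are generated by oscillators with widely separated frequencies, an idea due to Richardson \cite{Richardson}. Hilbert's tenth problem is also the starting point of \cite{SLL}.

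The two lemmas lead to our main result.

\begin{thm}\label{thm:main}
Fix a rational $\eta\in(0,1/4)$. From a Turing machine one can compute an instance of the unbalanced case of H2, with $n=42$, degrees bounded in terms of $\eta$, and
\[
\rho_0=1,\qquad1\le\rho_1\le1+\eta,\qquad|w|\le\eta,
\]
such that:
\begin{enumerate}
\item if the machine does not halt, then $V\le\eta$ and some plan has $|u|\le\eta$;
\item if the machine halts, then $V\ge1-\eta$ and no plan has $|u|\le1-\eta$.
\end{enumerate}
\end{thm}

Thus no algorithm approximates $V$ on this class with additive error $1/3$, or within any fixed factor. In particular, no rule for refining the mesh and stopping the iteration can give the methods of \cite{WR,WR2} a guaranteed accuracy on this class. Replacing the input bound by $1/2$ shows that feasibility is undecidable under H1, although infeasibility has HJB certificates \cite[Theorem 4]{WR2}.

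The next theorem concerns individual instances. It shows that Lemma \ref{lem:dual} is the best possible statement about the number $V$.

\begin{thm}\label{thm:values}
A number $\alpha\ge0$ is the value of a feasible instance satisfying H1 if and only if it is lower semicomputable. The instance can be chosen with $n=50$, $\rho_0=\rho_1=1$, $U=[0,1]^2$, and $L$ a multiple of $(1-u_1)^2$.

If $\alpha$ is not computable, then for this instance there is no computable $K:\N\to\N$ such that, for every $j\ge1$, some subsolution satisfies
\[
J(\phi)\ge V-1/j,\qquad\|\phi\|_{L^1(D)}\le K(j).
\]
The same holds if the norm bound is replaced by the condition that $\phi$ is a polynomial of degree at most $K(j)$.
\end{thm}

\begin{rem}
The lower bounds on $V$ hold for all plans, including those that split or concentrate mass. The upper bounds use feedbacks that move along $f$ and are smooth on each of its orbits, so their closed-loop trajectories are unique. The instances of Theorem \ref{thm:values} are not fully actuated.
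\end{rem}

\section{An Algorithm for the Balanced Case}

When $w=0$, the HJB inequality involves only derivatives of $\phi$, and under H2 a subsolution can be truncated. This provides the upper bounds on $V$ that are unavailable in the unbalanced case.

\begin{thm}\label{thm:bal}
Given an instance of the balanced case of H2, in any dimension, and a rational $\eps>0$, one can compute
\begin{enumerate}
\item a number $K$ such that some subsolution has $\|\phi\|_\infty\le K$ and $J(\phi)\ge V-\eps$;
\item a rational number within $\eps$ of $V$.
\end{enumerate}
\end{thm}

To describe the algorithm, let $d$ be the distance on $X^\circ$ defined by the Riemannian metric $(BB^\top)^{-1}$. A \emph{block coupling} $\Pi$ is a finite list of closed dyadic cubes $Q_i,Q_i'\subset X^\circ$ and rationals $a_i\ge0$, $r_i\le2$, such that $d<r_i$ on $Q_i\times Q_i'$. Its penalized cost is
\[
C_K(\Pi)=\sum_ia_ir_i^2+K\Big\|\rho_0-\sum_i\frac{a_i\mathbf 1_{Q_i}}{|Q_i|}\Big\|_{L^1}+K\Big\|\rho_1-\sum_i\frac{a_i\mathbf 1_{Q_i'}}{|Q_i'|}\Big\|_{L^1}.
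\]

\begin{algorithm}[h]
\begin{enumerate}
\item Compute $K$ as in part 1) of Theorem \ref{thm:bal}.
\item Enumerate in parallel the lower bounds of Lemma \ref{lem:dual} and the rational upper bounds strictly above $C_K(\Pi)+\eps$, over all block couplings $\Pi$.
\item When a lower and an upper bound differ by less than $2\eps$, return their midpoint.
\end{enumerate}
\caption{Two-sided search\label{alg}}
\end{algorithm}

\section{Conclusion}

For polynomial minimum-energy transport satisfying H2, conservation of mass separates a computable problem from an undecidable one. Under H1 alone, HJB duality gives convergent lower bounds that may have no computable rate. Error estimates for dynamical UOT must therefore use further structure, such as control authority that is uniform up to the boundary. We have not tried to minimize the dimension or the degree. We also leave open whether the balanced cost remains computable without the rank condition.

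\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
Let $V^*$ be the supremum. Integrating $\cL\phi\le L$ against a plan gives $V^*\le V$. The function $\phi_*=e^{(1+\|w\|_\infty)t}$ satisfies $\cL\phi_*\ge1$. For $\xi\in C(D\times U)$ set
\[
p(\xi)=\inf\{J(\phi):\phi\in C^1(D),\ \cL\phi\ge\xi\}.
\]
Multiples of $\phi_*$ show that $p<\infty$, and any plan shows that $p>-\infty$. Moreover, $p$ is sublinear and $p(-L)=-V^*$. By the Hahn--Banach theorem there is a linear functional $\gamma\le p$ with $\gamma(L)=V^*$. Since $p(\xi)\le0$ for $\xi\le0$, it is a non-negative measure. Since $p(\pm\cL\phi)\le\pm J(\phi)$, it satisfies $\gamma(\cL\phi)=J(\phi)$. The marginal of $\gamma$ on $D$ and the conditional mean of $u$ form a plan, because $\cL\phi$ is affine in $u$. By Jensen's inequality its cost is at most $V^*$.

If $\phi$ is a subsolution and $\delta>0$, then $\cL(\phi-\delta\phi_*)\le L-\delta$. Hence all rational polynomials close enough to $\phi-\delta\phi_*$ in $C^1(D)$ are subsolutions. For a rational polynomial, $J$ is rational and the subsolution inequality is decidable \cite{Tarski}. Enumerating these polynomials gives the sequence.
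\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:block}]
For $T>0$ consider the probability density $\zeta_T(s)=\Lambda e^{-2\Lambda|s-T|}$ on $\R$, and set
\[
\psi_T=\int_\R\zeta_T(s)\int_0^sS_r\chi\dd r\dd s,\qquad
\chi_T=\int_\R\zeta_T(s)\,S_s\chi\dd s\ge0 .
\]
By \eqref{eq:S}, both functions are in $C^1(X)$, and
\[
\A\psi_T=\chi-\chi_T,\qquad\|\kappa\hat\nabla\psi_T\|_\infty\le\Gamma,\qquad
|\A\chi_T|=\Big|\int\zeta_T'\,S_s\chi\dd s\Big|\le2\Lambda\chi_T .
\]
Since $\Gamma<\infty$, dominated convergence gives $\delta_T:=\|\kappa\hat\nabla\chi_T\|_\infty\to0$ as $T\to\infty$. We also have $\int\chi_T\dd x\to0$. Indeed, $\int S_s\chi\dd x=\int m_s\chi\dd x$ decreases to $0$ as $s\to\infty$, and the range $s<0$ contributes $O(e^{-2\Lambda T})$.

For any plan, \eqref{eq:weak} gives
\[
\frac{d}{dt}\int\chi_T\dd\mu_t\le4\Lambda\int\chi_T\dd\mu_t+2\delta_T\,\mu_t(X).
\]
As $\rho_0=1$, Gr\"onwall's inequality yields $\int\chi_T\dd\mu\to0$. Now test \eqref{eq:weak} with $\psi_T$ and use \eqref{eq:flux}:
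\[
\beta\int(\chi-\chi_T)\dd x=\beta\int h\psi_T\dd x
=\int\big[\theta(\chi-\chi_T)+\kappa\,\omega\cdot\hat\nabla\psi_T\big]\dd\mu .
\]
The term containing $\omega$ is at most $2\Gamma\mu(D)$ in absolute value. Let $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:det}]
\emph{Step 1: a rational system.} Let $\ell=\max\{2,1+\deg P\}$, and let $\|P\|$ be the sum of the absolute values of the coefficients of $P$. Put
\[
d_j=1+j(\ell+2),\qquad E=d_{k+1},\qquad M=E+3,\qquad
R(\sigma)=\ell+2+8\ell\|P\|+\sigma^2 .
\]
Then $R\ge4$ and $|R'|\le R$. For $p\in\mathbb C$ write $\langle p\rangle=p/(1+|p|^2)$, so that $|\langle p\rangle|\le1/2$.

The state consists of a constant $a\in(0,1)$, a clock $\sigma\in\R$, and complex variables $c,p_0,\dots,p_k,z_1,\dots,z_k$. Its real dimension is $4k+6$. With $q=\langle c\rangle$ and $y_j=R\operatorname{Re}\langle p_j\rangle$, the equations are $a'=0$, $\sigma'=1$ and
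\begin{equation}
c'=iR^{M+\ell}c,\qquad p_j'=iR^{d_j}p_j,\qquad
z_j'=R^M\Big[(iR^\ell y_j-1)z_j+\frac1{1-q}\Big].\label{eq:ode}
\end{equation}
Solutions exist for all $\sigma$, since $|c|$ and $|p_j|$ are constant and the last equation is linear in $z_j$. The vector $y$ sweeps through candidate roots. The forcing $1/(1-q)$ contains all non-negative harmonics of $c$, so $z_j$ resonates when $y_j$ is near $\N$. The killing rate is
\[
\tilde h=\frac{\eps}{4k+4}\cdot\frac{R^E}{1+Q^{E+1}},\qquad
Q=4R\,P(a,y)^2+\sum_{j=1}^k\Big(\frac{|z_j|^2}{R}+\frac{2R}{1+R^2|z_j|^2}\Big).
\]

\emph{Step 2: the resonators.} We have $|y_j|\le R/2$ and $|y_j'|\le R^{d_j+1}$. For $1\le j\le k$ define
\[
z_j^*=\sum_{r\in\N}q^r\gamma_{jr},\qquad
\gamma_{jr}=\frac1{1+iR^\ell(r-y_j)},\qquad e_j=z_j-z_j^* .
\]
Since $|q|\le1/2$,
\begin{equation}
|z_j^*|\le2,\qquad|z_j^*|\operatorname{dist}(y_j,\N)\le2R^{-\ell}.\label{eq:zstar}
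\end{equation}
Using $q'=iR^{M+\ell}q$ and differentiating term by term, we find
\[
e_j'=R^M(iR^\ell y_j-1)e_j-\sum_rq^r\gamma_{jr}' .
\]
As $|\gamma_{jr}|\le1$ and $|\gamma_{jr}|^2R^\ell|r-y_j|\le1/2$, we have $|\gamma_{jr}'|\le\ell/2+R^\ell|y_j'|\le\ell/2+R^{E-1}$. The last sum is therefore at most $R^E$ in modulus. Wherever $e_j\ne0$,
\begin{equation}
|e_j|'\le-R^M\big(|e_j|-R^{-3}\big).\label{eq:err}
\end{equation}
In particular, $e_j\to0$ as $\sigma\to\infty$.

A large initial error can imitate a resonance at an arbitrarily late time, so we also need a bound that is uniform in the initial state. Let $\xi_j=\log|e_j|/\log R\in[-\infty,\infty)$ and $W_j=\{\sigma:|\xi_j|\le2\}$. On $W_j$, \eqref{eq:err} and $R\ge4$ give
\[
\xi_j'\le\frac{-R^M+R^{M-1}+2}{\log R}\le-R^{M-1}.
\]
Thus $\xi_j$ can cross $[-2,2]$ only downwards. It follows that $W_j$ is an interval, possibly empty, and
\begin{equation}
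\int_{W_j}R^{E}\dd\sigma\le\int_{W_j}R^{M-1}\dd\sigma\le4 .\label{eq:window}
\end{equation}

\emph{Step 3: the case $a\in A_1$.} We claim that $Q\ge R$ outside $\bigcup_jW_j$. Suppose that $Q<R$ at such a time. Then $|P(a,y)|<1/2$ and $1/R<|z_j|<R$ for $1\le j\le k$. Hence $|e_j|<R+2\le R^2$, and $\sigma\notin W_j$ forces $|e_j|<R^{-2}$. So $|z_j^*|\ge1/(2R)$, and by \eqref{eq:zstar} there is $\nu_j\in\N$ with $|y_j-\nu_j|\le4R^{1-\ell}\le1$.

Put $\nu_0=y_0$. Both $y$ and $\nu$ lie in $[-R,R]^{k+1}$, where $\sum_j|\partial_{y_j}P|\le\ell\|P\|R^{\ell-2}$. Therefore
\[
|P(a,\nu)|<\tfrac12+4\ell\|P\|/R\le1,
\]
which contradicts $a\in A_1$. The claim and \eqref{eq:window} show that, along every solution,
\[
\int_\R\tilde h\dd\sigma\le\frac{\eps}{4k+4}\Big(4k+\int_\R\frac{\dd\sigma}{R}\Big)\le\eps .
\]

\emph{Step 4: the case $a\in A_0$.} Fix a root $\nu\in\R\times\N^k$ and a solution with $c,p_0,\dots,p_k$ all nonzero. For large $N$ let $I_0=[N,N+1]$ and $\bar R=R(N+1)$. On $I_0$ we have $R\le\bar R$ and $R/\bar R\to1$ uniformly as $N\to\infty$. We construct intervals $I_0\supset I_1\supset\dots\supset I_{k+1}$ such that
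\[
|I_j|=\bar R^{\,1-d_j},\qquad|y_j-\nu_j|\le\bar R^{-\ell}\ \text{ on }I_{j+1}.
\]
Suppose $I_j$ is given, with $j\le k$. On its first half the argument of $p_j$ advances by $(1+o(1))\bar R/2>2\pi$, and the amplitude $R|\langle p_j\rangle|$ exceeds $|\nu_j|$. So $y_j=\nu_j$ at some point of that half. Let $I_{j+1}$ start at this point and have length $\bar R^{-d_j-\ell-1}=\bar R^{\,1-d_{j+1}}$. The bound on $|y_j'|$ gives the required estimate.

On $I_{k+1}$ we have $|\gamma_{j\nu_j}|\ge2^{-1/2}$ and $|\gamma_{jr}|\le2R^{-\ell}$ for $r\ne\nu_j$. Since $e_j\to0$,
\[
2^{-1/2}|q|^{\nu_j}-o(1)\le|z_j|\le2+o(1),
\]
and $|q|$ is a positive constant. Also $P(a,y)=O(\bar R^{-\ell})$ there. Thus $Q\le1$ on $I_{k+1}$ for large $N$, and the integral of $\tilde h$ over this interval is at least a constant times $\bar R^E|I_{k+1}|=\bar R$. Hence $\int^{\infty}\tilde h\dd\sigma=\infty$.

\emph{Step 5: polynomial data on the cube.} In real coordinates, \eqref{eq:ode} and $\tilde h$ are rational over $\mathbb Q$, with denominators that never vanish. Put $a=x_1$, and write each remaining real coordinate as $1/(1-x_j)-1/x_j$ with $x_j\in(0,1)$. This is a diffeomorphism. The vector field and $\tilde h$ become rational in $x$, with denominators that do not vanish on $X^\circ$.

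Multiply both by the product of the squares of these denominators and by $\prod_{j\ge2}x_j(1-x_j)$. The result is a killing pair $(f,h)$. The multiplier is positive on $X^\circ$, so it only changes time, and $h\dd s=\tilde h\dd\sigma$. Moreover, $\sigma\to\infty$ as $s\to\infty$. Otherwise the forward orbit would stay in a compact subset of $X^\circ$, where ${\rm d}\sigma/{\rm d}s$ is bounded below by a positive constant. Steps 3 and 4 now give 1) and 2), since the states excluded in Step 4 form a null set. The remaining assertions follow from the formulas.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Theorem \ref{thm:nine} below to the halting set and substitute the index of the machine. We obtain $P(y_1,\dots,y_9)$, of bounded degree, with $A_0=(0,1)$ if the machine halts and $A_1=(0,1)$ otherwise. Apply Lemma \ref{lem:det} with $\eps=\eta/20$, so that $n=42$.

\emph{The instance.} Multiply $f$ and $h$ by a small positive rational so that
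\[
h+\|\partial_xf\|+|g|+|\nabla g|\le\eps\quad\text{on }X.
\]
Then replace $f_1=0$ by $\eps x_1(1-x_1)$ and update $g$. Neither operation changes $m$, because $h$ and the other components of $f$ do not involve $x_1$. Now $|g|\le2\eps$, we may take $\Lambda=1$, and $\lambda(x_1)$ increases at rate $\eps$ along the flow.

Fix $\chi=\chi(x_1)$ of class $C^1$ with $0\le\chi\le1$ and $\int\chi\dd x\ge1-\eps$, supported in $\{|\lambda(x_1)|\le c_0\}$ for some $c_0$. On the support of $S_s\chi$,
\[
x_1(1-x_1)\le e^{-|\lambda(x_1)|}\le e^{c_0-\eps|s|}.
\]
Let $N=\lceil2/\eps\rceil$ and $\kappa=\kappa_0\prod_j(x_j(1-x_j))^N$. By \eqref{eq:S},
\[
\|\kappa\hat\nabla S_s\chi\|_\infty\le\kappa_0e^{Nc_0}e^{-|s|}\|\hat\nabla\chi\|_\infty .
\]
So there is a rational $\kappa_0\in(0,\eps]$, depending only on $\eta$, for which $\Gamma\le\eps$. Take
\[
u=(\theta,\omega)\in\R\times\R^{n+1},\qquad(v,w)=\theta\,(f,g)+\kappa\,\omega,\qquad\rho_0=1,\qquad\rho_1=1+h,
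\]
with $|u|\le2$ and $L=|u|^2$. The field $v$ is tangent, and the rank condition holds because $\kappa>0$ on $X^\circ$. By \eqref{eq:flux}, $\bar\rho=1+th$ and $\bar u=(1/\bar\rho,0)$ form a plan. Hence H2 holds. Also $|w|\le6\eps$, so every plan has $\mu(D)\le e^{6\eps}\le3/2$.

\emph{The machine does not halt.} Then $0\le1-m\le\eps$ on $X^\circ$. By \eqref{eq:flux}, $\bar\rho$ also forms a plan with $u=((1-m)/\bar\rho,0)$ on $X^\circ$ and $u=0$ on $\partial X$. This plan has $|u|\le\eps$ and cost at most $\eps^2$.

\emph{The machine halts.} Then $m=0$ a.e., and Lemma \ref{lem:block} with $\beta=1$ gives, for every plan,
\[
\int|u|\dd\mu\ge\int\theta\chi\dd\mu\ge1-4\eps .
\]
By the Cauchy--Schwarz inequality, its cost is at least $(1-4\eps)^2e^{-6\eps}\ge1-\eta$. A plan with $|u|\le1-\eta$ would have $\int|u|\dd\mu\le e^{-14\eps}<1-4\eps$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:values}]
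Necessity follows from Lemma \ref{lem:dual}. For sufficiency we may assume $\alpha\le1$, since $L$ can be multiplied by an integer. The set $\{(\nu_1,\nu_2)\in\N^2:\nu_1<\alpha\nu_2\}$ is recursively enumerable. Encode pairs by the injective polynomial $(\nu_1+\nu_2)^2+\nu_1$. By Theorem \ref{thm:nine}, the set is then the projection of the zeros in $\N^{11}$ of an integer polynomial $P_0$. Put
\[
P(a,y)=P_0(y_1,\dots,y_{11})^2+(y_1-ay_2-1-y_0^2)^2 .
\]
If $0<a<\alpha$, choose $\nu_2>2/(\alpha-a)$ and $\nu_1=\lceil a\nu_2\rceil+1$. Then $a\nu_2+1\le\nu_1<\alpha\nu_2$, so $a\in A_0$. If $\alpha\le a<1$, then for each $\nu$ either $P_0(\nu)^2\ge1$ or $\nu_1-a\nu_2<0$, so $a\in A_1$. Lemma \ref{lem:det} with $\eps=1/2$ gives a killing pair in dimension $50$. Take
\[
(v,w)=(u_1+u_2)(f,g),\qquad U=[0,1]^2,\qquad L=(1-u_1)^2,\qquad\rho_0=\rho_1=1 .
\]
Let $O=\{x\in X^\circ:x_1<\alpha\}$. Then $m=0$ a.e. on $O$, and $m\ge1/2$ on $X^\circ\setminus O$.

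\emph{The value.} Set $u=(1,2m-1)$ on $X^\circ\setminus O$ and $u=0$ elsewhere. Since $u_1+u_2=2m$ a.e., \eqref{eq:flux} shows that this feedback and Lebesgue measure form a plan. Its cost is $\alpha$.

Conversely, take any plan. Lemma \ref{lem:block} with $\kappa=0$ and $\beta=0$ gives $\int(u_1+u_2)\chi\dd\mu=0$ for all $0\le\chi\in C_c^1(O)$. So $u=0$ holds $\mu$-a.e. on $[0,1]\times O$. By \eqref{eq:weak}, each $\mu_t$ equals Lebesgue measure on $O$, and the cost is at least $\alpha$. Hence $V=\alpha$.

\emph{Size of subsolutions.} Let $\alpha_T=\int(1-2\bar m_T)_+^2\dd x$. Since $\bar m_T\ge m$, we have $\alpha_T\le\alpha$. The numbers $\alpha_T$ are computable uniformly in the integer $T\ge1$, by numerical integration of a polynomial flow on a compact invariant set. Evaluate $\cL\phi\le L$ at $u=(\min\{2\bar m_T,1\},(2\bar m_T-1)_+)$ and integrate against Lebesgue measure on $D$. By \eqref{eq:avg},
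\[
J(\phi)\le\alpha_T+\frac2T\|\phi\|_{L^1(D)} .
\]
A computable norm bound $K$ would give $\alpha-2/j\le\alpha_T\le\alpha$ for $T=2jK(j)+1$, so $\alpha$ would be computable.

Finally, the supremum of $J$ over polynomial subsolutions of a given degree is computable by quantifier elimination \cite{Tarski}. A computable degree bound would therefore also make $\alpha$ computable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bal}]
\emph{Step 1: bounded subsolutions.} Since $0$ is a subsolution, Lemma \ref{lem:dual} provides one with $J(\phi)\ge\max\{0,V-\eps/2\}$. Let $q=\partial_t\phi+\nabla\phi\cdot B\bar u$, so that $\int_Dq\bar\rho=J(\phi)\ge0$. The subsolution inequality at $u=\bar u$, and at $u=\bar u+e$ for all $|e|\le1$, gives
\[
q\le1,\qquad q+|B^\top\nabla\phi|\le4 .
\]
Since $\bar\rho\le2$, it follows that
\[
\int_D|q|\bar\rho\le4,\qquad\int_D|B^\top\nabla\phi|\bar\rho\le8,\qquad\int_D|\partial_t\phi|\bar\rho\le12 .
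\]
For rational $\delta\in(0,1/2)$, compute a rational $c_\delta>0$ such that $|B^\top p|\ge c_\delta|p|$ on $X_\delta=[\delta,1-\delta]^n$. Adding a constant to $\phi$ changes neither $\cL\phi$ nor $J(\phi)$, so we may assume that $\phi$ has mean zero on $[0,1]\times X_\delta$. As $\bar\rho\ge1$, the $L^1$ Poincar\'e inequality on this box bounds the $L^1$ norm of $\phi$ there by $C_\delta=12+8n/c_\delta$. Hence, for $K>1$,
\[
\int_{\{|\phi|>K-1\}}\bar\rho\le4n\delta+\frac{2C_\delta}{K-1}.
\]
Choose $\delta$ and then an integer $K$ so that the right side is at most $\eps/2$.

Let $\tau\in C^1(\R)$ satisfy $0\le\tau'\le1$, $|\tau|\le K$, and $\tau(r)=r$ for $|r|\le K-1$. Because $w=0$, we have $\cL(\tau\circ\phi)=\tau'(\phi)\cL\phi\le|u|^2$, so $\tau\circ\phi$ is a subsolution. Moreover,
\[
J(\phi)-J(\tau\circ\phi)=\int_D(1-\tau'(\phi))\,q\bar\rho\le\eps/2 .
\]
This proves 1).

\emph{Step 2: the upper bounds are valid.} Let $\phi$ be as in 1). If $d(x,y)<r\le2$, an input of norm at most $r$ steers $x$ to $y$ in unit time, so $\phi(1,y)-\phi(0,x)\le r^2$. Averaging over the blocks of $\Pi$ gives
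\[
V-\eps\le J(\phi)\le C_K(\Pi).
\]
Each $C_K(\Pi)$ is computable. Block couplings can also be enumerated. Indeed, if $d<r$ on $Q\times Q'$, this is certified by finitely many rational polygonal paths joining the points of fine grids, together with the local bounds on the metric given by $c_\delta$.

\emph{Step 3: the upper bounds are tight.} We show that $\inf_\Pi C_K(\Pi)\le V$. Take a plan of cost $C$. We use the superposition principle \cite[Theorem 8.2.1]{AGS}: a weakly continuous, non-negative, finite-mass solution of the continuity equation with bounded Borel velocity is the family of time marginals of a measure on integral curves of that velocity. Here almost all these curves start in $X^\circ$ and hence stay there. Their endpoints define a coupling $\pi$ of the two marginals with $d\le2$ $\pi$-a.e. and $\int d^2\dd\pi\le C$.

We next move $\pi$ off the set $\{d=2\}$. By tangency the functions $\lambda(x_j)$ are $d$-Lipschitz, so $d$ is complete and minimizing geodesics exist. Suppose $d(x,y)=2$, and let $\gamma:[0,1]\to X^\circ$ be a constant-speed minimizing geodesic from $x$ to $y$. As $s\downarrow0$,
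\[
d(x,y+se)\le2(1-s)+C_y\,s\,|e+\dot\gamma(1)|+o(s),
\]
with a constant $C_y$ depending only on $y$. Hence some $e\in\mathbb Q^n$ satisfies $d(x,y+e/j)<2$ for all large integers $j$. If $d(x,y)<2$, then $e=0$ has this property. Let $e(x,y)$ be the first such vector in a fixed enumeration of $\mathbb Q^n$. This is a Borel function.

Let $\pi_j$ be the image of $\pi$ under $(x,y)\mapsto(x,y+e(x,y)/j)$. Its first marginal has density $\rho_0$. Splitting $\pi$ by the value of $e$ writes $\rho_1$ as a countable sum of non-negative $L^1$ functions, each of which is translated by a vector tending to $0$. So the second marginal of $\pi_j$ has a density tending to $\rho_1$ in $L^1(\R^n)$. Let $G=\{(x,y)\in X^\circ\times X^\circ:d(x,y)<2\}$, which is open. By dominated convergence, the mass of $\pi_j$ outside $G$ tends to $0$, and $\int_Gd^2\dd\pi_j\to\int d^2\dd\pi$.

Given $\delta>0$, we can therefore restrict some $\pi_j$ to a compact subset of $G$ and obtain a measure $\pi'$ with $\int d^2\dd\pi'\le C+\delta$, whose marginal densities are within $\delta$ of $\rho_0$ and $\rho_1$ in $L^1$. On a fine dyadic grid, list the pairs of cubes with $\pi'(Q_i\times Q_i')>0$. Choose rational $a_i$ close to these masses and rational $r_i$ slightly above $\max_{Q_i\times Q_i'}d$. Dyadic averages of an $L^1$ function converge in $L^1$, and $d$ is uniformly continuous near the support of $\pi'$. We thus obtain a block coupling with $C_K(\Pi)\le C+(2+4K)\delta$.

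Hence $\inf_\Pi C_K(\Pi)\le V$. Together with Lemma \ref{lem:dual} and Step 2, this shows that Algorithm \ref{alg} stops and returns a number within $\eps$ of $V$.
\end{proof}

\begin{thm}[Matiyasevich's nine unknowns theorem, see \cite{Jones}]\label{thm:nine}
For every recursively enumerable set $W\subseteq\N$ there is a polynomial $P_W$ with integer coefficients such that $e\in W$ if and only if $P_W(e,\nu)=0$ for some $\nu\in\N^9$.
\end{thm}

\end{document}
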